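# A Short Proof of the Regret Bound for Reward-oriented Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-oriented causal representation learning (CRL), a learner maximizes a reward by intervening on a causal system that it sees only through an unknown transformation. For linear models with $n$ latent and $d$ observed variables, Yan, Acartürk, and Tajer showed that their algorithm RO-CRL has regret $\tilde{\mathcal O}(d^{1/3}n^{1/3}u^{2/3}T^{2/3}+u\sqrt T)$, where $u$ is a parameter of the latent graph. This paper gives a short, self-contained proof of that bound for the same algorithm. The proof covers soft and hard interventions, with known or unknown noise means. Its main observation is that the algorithm's regularization dominates every estimation error in the problem. As a result, one Hoeffding-type inequality, one resolvent identity, and a harmonic sum replace self-normalized concentration, the eigenvalue burn-in analysis, and induction over causal depth.

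## 1 Introduction

Consider a learner that repeatedly intervenes on a subset of the nodes of a latent linear causal model. After each intervention, it sees a linear image of the latent variables and a noisy linear reward. The graph, the mechanisms, and both linear maps are unknown. Yan, Acartürk, and Tajer [1] introduced this problem and designed RO-CRL, which combines latent recovery with an upper confidence bound (UCB) rule. Their main result is a regret upper bound for this algorithm [1, Theorem 3].

**CRL literature.** The recovery step rests on the rank-two structure of precision matrix differences, due to Squires et al. [2]. Its refinement under hard interventions follows [3]. Our population-level calculation uses both ideas. Finite-sample guarantees based on perturbation arguments appear in [4] for single-node interventions and in [5] for multi-node interventions.

**Connection to causal bandits.** The decision step descends from linear causal bandits [6] and their robust versions [7, 8], which use the sample weights of [9] and the confidence norm of [10]. From [6–8] we take the idea of controlling confidence sets through the smallest eigenvalue of a second-moment matrix. The only earlier proof of the RO-CRL bound that we know of is the one in [1], which imports its concentration lemma and the base case of its induction from robust causal bandits.

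Table 1: Comparison of the two proofs.

| Step | Proof in [1] | This paper |
|---|---|---|
| Latent recovery | chain of perturbation bounds | smoothness of one map |
| Validity of the ellipsoids | self-normalized martingale bound | Hoeffding-type bound |
| Size of the ellipsoids | singular value events for two weighted designs, burn-in, integral estimates | the ridge term absorbs all errors |
| Effect on the reward | induction over causal depth | resolvent identity |

Table 1 compares the two arguments. Two observations account for most of the difference.

- **One error scale.** RO-CRL divides its sample weights by an error budget $\zeta_t$. This budget exceeds the accumulated representation error, and it also exceeds every random fluctuation. Consequently, the ellipsoid of a mechanism used $N$ times has diameter of order $\beta\zeta_t/N$, where $\beta$ is its radius parameter.
- **No path counting.** The boundedness and eigenvalue constants already present in [1] control the resolvent of the causal model. Errors therefore need not be traced through the graph.

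No lemma of [1] is used. The lower bound [1, Theorem 4] is a separate result that we do not address.

**Notations.** We write $[n]=\{1,\dots,n\}$. Entry $i$ of a vector is $x[i]$, row $i$ of a matrix is $[\mathbf A]_i$, and $\mathbf A^\dagger$ is the pseudoinverse. Unmarked norms are Euclidean or spectral, and $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$. Vectors in $\mathbb R^{n+1}$ are indexed from $0$, and $e_0$ is the corresponding first basis vector.

## 2 Reward-oriented CRL Framework

**Data-generating process.** Let $\mathcal G$ be a directed acyclic graph (DAG) on $[n]$ with parent sets $\mathsf{pa}(i)$, ancestor sets $\mathsf{an}(i)$, and transitive closure $\mathcal G_{\rm tc}$. An intervention $\mathbf a\subseteq[n]$ produces

$$Z=\mathbf B_{\mathbf a}Z+\varepsilon,\qquad X=\mathbf GZ,\qquad U=\theta^\top Z+\varepsilon_U,$$

where $\mathbf G\in\mathbb R^{d\times n}$ has rank $n$. The learner observes $X$ and $U$. The noises $\varepsilon[1],\dots,\varepsilon[n],\varepsilon_U$ are independent and are drawn afresh in every round.

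**Interventions.** Each node has two mechanisms. Row $i$ of $\mathbf B_{\mathbf a}$ is $[\mathbf B^*]_i$ if $i\in\mathbf a$ and $[\mathbf B]_i$ otherwise. The law of $\varepsilon[i]$ also depends only on whether $i\in\mathbf a$. The support of $[\mathbf B]_i$ is $\mathsf{pa}(i)$, and it contains the support of $[\mathbf B^*]_i$. General interventions are called *soft*, and they are *hard* if $\mathbf B^*=0$.

**Regret.** With $\mu_{\mathbf a}=\mathbb E_{\mathbf a}U$, the regret of the sequence $\mathbf a_1,\dots,\mathbf a_T$ is $\mathcal R_T=\sum_{t\le T}(\max_{\mathbf a}\mu_{\mathbf a}-\mu_{\mathbf a_t})$.

**Assumptions.** We keep the assumptions of [1].

**Assumption 1.** $[\mathbf B]_i\ne[\mathbf B^*]_i$ for every non-root node $i$.

**Assumption 2.** The entries of $\mathbf B$, $\mathbf B^*$, and $\theta$ are bounded.

**Assumption 3.** The noise $\varepsilon$ is bounded, and $\varepsilon_U$ is centered and $1$-sub-Gaussian.

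## 3 Reward-oriented CRL Algorithm

We restate RO-CRL, correcting two misprints: the edge direction in [1, (15)] and the missing hats in [1, (21)–(22)].

### 3.1 Inference & Decision Rules

The algorithm first plays each element of $\mathcal A_0=\{\emptyset,\{1\},\dots,\{n\}\}$ for $T_0$ rounds. After each round $t\ge(n+1)T_0$, it applies the rules below. The parameters $T_0,f_t,\zeta_t,\beta_{i,t}$ are set in Section 4.

**1 – CRL rules.** Let $\Sigma_{\mathbf a,t}$ be the sample covariance of $X$ under $\mathbf a\in\mathcal A_0$, and let $\mathbf R_{i,t}=\Sigma_{\{i\},t}^\dagger-\Sigma_{\emptyset,t}^\dagger$. Row $i$ of $\mathbf H_t$ is a unit eigenvector of $\mathbf R_{i,t}$ for the eigenvalue of largest modulus. The *edge test* draws $j\to i$, for $j\ne i$, when row $j$ of $\mathbf H_t^{\dagger\top}\mathbf R_{i,t}\mathbf H_t^\dagger$ has norm above $\gamma$. The estimate $\hat{\mathcal G}_t$ is the transitive closure of the result.

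Under hard interventions, a second pass follows. Each coordinate $i$ of $\mathbf H_tX$ is regressed on its parents in $\hat{\mathcal G}_t$, using the covariance $\mathbf H_t\Sigma_{\{i\},t}\mathbf H_t^\top$. With the coefficients collected in $\boldsymbol\Xi_t$, the matrix $\mathbf H_t$ is replaced by $(\mathbf I-\boldsymbol\Xi_t)\mathbf H_t$. The edge test is then repeated, without closure, to give $\hat{\mathcal G}_t$.

**2 – Parameter estimation.** Put $\hat Y_s=(1,\mathbf H_tX_s)\in\mathbb R^{n+1}$ for $s\le t$. There is one regression for each mechanism of each node. There is one more for the utility, which is treated as node $n+1$ with parents $[n]$.

Let $\mathcal P_i$ consist of $0$ and the estimated parents of $i$. A regression has regressor $\hat x_s=\hat Y_s[\mathcal P_i]$ and response $\hat y_s=\hat Y_s[i]$, or $\hat y_s=U_s$ for the utility. It is *active* in the rounds in which its mechanism is in force, and we set $\hat x_s=0$ and $\hat y_s=0$ in other rounds. The utility regression is always active.

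With $\phi(z)=\max\{1,z\}^{-1/2}$, define recursively

$$\hat q_s=\phi\big(\hat x_s^\top\tilde{\mathbf V}_s^{-1}\hat x_s\big)\,\hat x_s,\qquad \tilde{\mathbf V}_s=\mathbf I+\zeta_t^{-2}\sum_{r<s}\hat q_r\hat q_r^\top. \tag{1}$$

Thus $\hat q_s/\zeta_t$ is the regressor multiplied by its weight in [1, (23)–(25)]. The estimate and its confidence ellipsoid are given by

$$\mathbf V=\mathbf I+\frac1{\zeta_t}\sum_{s\le t}\hat q_s\hat x_s^\top,\qquad \hat\alpha=\frac{\mathbf V^{-1}}{\zeta_t}\sum_{s\le t}\hat q_s\hat y_s,\qquad \mathcal C=\big\{\xi:\|\mathbf V(\xi-\hat\alpha)\|_{\tilde{\mathbf V}_t^{-1}}\le\beta_{i,t}\big\}. \tag{2}$$

We write $\mathcal C_{i,\mathbf a,t}$ for the ellipsoid of the mechanism that node $i$ uses under $\mathbf a$.

**3 – Selection rule.** If some element of $\mathcal A_0$ has been played fewer than $f_t$ times, one such element is played next. Otherwise, we call $t$ a *UCB time*, and $\mathbf a_{t+1}$ maximizes

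$$\mathrm{UCB}_{\mathbf a,t}=\max\ \tilde\vartheta^\top(\mathbf I-\tilde{\mathbf A})^{-1}e_0 .$$

The maximum is over $\tilde\vartheta[\mathcal P_{n+1}]\in\mathcal C_{n+1,\mathbf a,t}$ and $\tilde{\mathbf A}[i,\mathcal P_i]\in\mathcal C_{i,\mathbf a,t}$ for $i\in[n]$, with all other entries zero. On a DAG, the inverse equals the finite power series in [1, (31)].

**Known means.** In this variant, the noise means in the recovered coordinates are given. Index $0$ is removed from every $\mathcal P_i$, and empty regressions are dropped. The means are subtracted from the node responses and placed in column $0$ of $\tilde{\mathbf A}$. We treat both variants together.

### 3.2 Regularity Conditions

The *population run* is Rule 1 applied to the true covariances. The constants with which [1] tunes RO-CRL presuppose that this run is nondegenerate. We list the conditions explicitly, with the places where [1] relies on them, and assume them throughout.

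- All latent noise variances are positive [1, (41)].
- Each population matrix $\mathbf R_i$ has a simple nonzero eigenvalue that strictly dominates the others in modulus [1, (11), (71)]. The $n$ resulting eigenvectors are linearly independent [1, Definition 1].
- The threshold $\gamma$ is positive and smaller than every nonzero row norm tested in the population run [1, (16)].

## 4 Regret Analysis for RO-CRL

Let $\mathbf H$ and $\hat{\mathcal G}$ be the outputs of the population run. Put $Y=(1,\mathbf HX)$ and $\mathbf S_{\mathbf a}=\mathbb E_{\mathbf a}YY^\top$. Two lemmas, proved in Appendix A, describe the CRL rules.

**Lemma 1** (Population model). *We have $\hat{\mathcal G}\subseteq\mathcal G_{\rm tc}$ under soft interventions and $\hat{\mathcal G}=\mathcal G$ under hard interventions. Moreover,*

$$(\mathbf I-\mathbf A_{\mathbf a})Y=e_0+\eta,\qquad \theta^\top Z=\vartheta^\top Y, \tag{3}$$

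*where $[\mathbf A_{\mathbf a}]_0$, $\eta[0]$, and $\vartheta[0]$ vanish. For $i\in[n]$, the row $[\mathbf A_{\mathbf a}]_i$ depends only on whether $i\in\mathbf a$, and it is supported on $0$ and the parents of $i$ in $\hat{\mathcal G}$. The noises $\eta[1],\dots,\eta[n]$ are independent and centered, with positive variances.*

**Lemma 2** (Stability). *There are constants $\rho,c_{\rm rec}>0$, depending only on the latent model, $\mathbf G^\top\mathbf G$, and $\gamma$, with the following property. Suppose that for every $\mathbf a\in\mathcal A_0$, the sample second moment of $Y$ under $\mathbf a$ is within $\omega\le\rho$ of $\mathbf S_{\mathbf a}$. Then $\hat{\mathcal G}_t=\hat{\mathcal G}$ and, up to the signs of the rows of $\mathbf H_t$, we have $\|\hat Y_s-Y_s\|\le c_{\rm rec}\,\omega\|Y_s\|$ for all $s\le t$.*

Changing the sign of a row reflects one coordinate in all estimates, ellipsoids, and given means, and leaves every UCB unchanged. We therefore take the signs to be those of Lemma 2.

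**Constants.** Fix $m\ge1$ and $\kappa\in(0,1]$ such that, under every intervention,

$$\|Y\|\le m,\qquad|\theta^\top Z|\le m,\qquad\mathbf S_{\mathbf a}\succeq\kappa\mathbf I.$$

They exist by boundedness and (3). As in [1], these instance constants and those of the recovery step are suppressed in the order notation. The counterparts of $m$ and $\kappa$ appear in [1, (176)–(177), (204)], and those of $c_{\rm rec}$ and $\rho$ are $C$ and $\epsilon_{\max}$ in [1, (33)].

We write $\lesssim$ for an inequality up to a fixed polynomial in $m$, $1/\kappa$, and $c_{\rm rec}$, whose degree we do not optimize. The notation $\tilde{\mathcal O}$ also hides the constants $c_0,c_1$ below and polylogarithmic factors in $n,d,T,1/\delta$.

**Graph parameter.** For a DAG $\mathcal F$ on $[n]$, define

$$u(\mathcal F)=\sqrt n+\sum_{i=1}^nu_i,\qquad u_i=\sqrt{|\mathsf{pa}_{\mathcal F}(i)|}+\sum_{j\in\mathsf{pa}_{\mathcal F}(i)}u_j\quad\text{for non-root }i.$$

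At roots, $u_i=0$ for known means and $u_i=1$ for unknown means. Set $u=u(\mathcal G_{\rm tc})$ for soft interventions and $u=u(\mathcal G)$ for hard interventions.

**Tuning.** Let $\delta\in(0,1/4]$, $\delta_t=6\delta/(\pi^2t^2)$, and $\ell_t=d+\log(1/\delta_t)$. Following [1, (36)–(37), (212)], take $c_0\ell_{T_0}\le T_0=\tilde{\mathcal O}(d)$ and

$$f_t=\max\big\{d^{\frac13}n^{-\frac23}u(\hat{\mathcal G}_t)^{\frac23}t^{\frac23},\ c_0\ell_t\big\},\qquad \zeta_t=c_1t\sqrt{\ell_t/f_t},\qquad 1+\|\alpha\|\le\beta_{i,t}=\tilde{\mathcal O}\big(\sqrt{|\mathcal P_i|}\big). \tag{4}$$

Here $\alpha$ is the true coefficient vector of the regression, namely $\mathbf A_{\mathbf a}[i,\mathcal P_i]$ or $\vartheta[\mathcal P_{n+1}]$. The constants $c_0,c_1\ge1$ must exceed a threshold that is polynomial in $m,1/\kappa,c_{\rm rec},1/\rho$.

**Theorem 1** (Regret upper bound). *Under Assumptions 1–3, with probability at least $1-\delta$, RO-CRL satisfies*

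$$\mathcal R_T\le\tilde{\mathcal O}\big(d^{\frac13}n^{\frac13}u^{\frac23}T^{\frac23}\big)\qquad\text{for all }T.$$

*This holds for soft and hard interventions, and for known and unknown noise means.*

The proof is in Appendix B. The theorem implies [1, Theorem 3], which has an additional term $u\sqrt T$ and holds with probability $1-4\delta$.

**Remark 1** (Radii). Lemma 3 gives $\|\alpha\|\le K\triangleq m/\sqrt\kappa$, so (4) can always be met. The explicit radii in [1, (155)–(156)] are also covered. They are at least $1+\sqrt{|\mathcal P_i|}+2\sqrt{\log t}$. Hence they satisfy (4) at all times if the entries of $\alpha$ lie in $[-1,1]$, and in any case once $t\ge e^{K^2/4}$. Earlier rounds add only a constant to the regret.

**Remark 2** (Soft interventions). We use only the inclusion $\hat{\mathcal G}\subseteq\mathcal G_{\rm tc}$, because the equality asserted in [1] can fail. Suppose that nodes $1$ and $2$ are roots, that $Z[3]=Z[1]+bZ[2]+\varepsilon[3]$, and that intervening on node $3$ changes only $b$. Replacing $Z[3]$ by $Z[3]-Z[1]$, and adjusting $\mathbf G$ and $\theta$, removes the edge $1\to3$ without changing the data.

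## 5 Conclusion

We have derived the regret upper bound of RO-CRL from elementary tools. The proof also shows that, for fixed $m$ and $\kappa$, the recursion defining $u$ plays no role. The parameter enters only through the exploration schedule and as an upper bound on the sum of the radii. With the radii $1+K$, and with $n$ in place of $u(\hat{\mathcal G}_t)$ in (4), inequality (9) below gives regret $\tilde{\mathcal O}(d^{1/3}nT^{2/3})$. The depth of the graph can still affect this bound through the instance constants.

## A Analysis of CRL Steps

### A.1 Proof of Infinite-sample Guarantees (Lemma 1)

Say that a matrix *respects* a DAG if each nonzero off-diagonal entry $(i,j)$ corresponds to an edge $j\to i$. The matrices respecting a transitively closed DAG form an algebra. By Cayley–Hamilton, this algebra contains the inverses of its invertible elements.

**Transformed model.** Let $k_i$ and $k_i^*$ be the vectors $[\mathbf I-\mathbf B]_i^\top$ and $[\mathbf I-\mathbf B^*]_i^\top$, each divided by the corresponding noise standard deviation. The precision matrix of $Z$ under $\mathbf a$ is $\sum_{i\notin\mathbf a}k_ik_i^\top+\sum_{i\in\mathbf a}k_i^*k_i^{*\top}$. Since $(\mathbf G\Gamma\mathbf G^\top)^\dagger=\mathbf G^{\dagger\top}\Gamma^{-1}\mathbf G^\dagger$ for $\Gamma\succ0$, we obtain the identity of [2]:

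$$\mathbf R_i=\mathbf G^{\dagger\top}\big(k_i^*k_i^{*\top}-k_ik_i^\top\big)\mathbf G^\dagger .$$

The dominant eigenvector lies in the range of $\mathbf R_i$. The first pass therefore gives $\mathbf H=\mathbf C\mathbf G^\dagger$, where $\mathbf C$ is invertible and respects $\mathcal G$. Its diagonal part $\Lambda$ is invertible, because $\mathbf C$ is triangular in a causal order. Define

$$\mathbf M_{\mathbf a}=\Lambda(\mathbf I-\mathbf B_{\mathbf a})\mathbf C^{-1},\qquad\text{so that}\qquad \mathbf M_{\mathbf a}\mathbf HX=\Lambda\varepsilon .$$

This matrix respects $\mathcal G_{\rm tc}$ and has unit diagonal. Its row $i$ depends only on whether $i\in\mathbf a$. Thus (3) holds with

$$\mathbf A_{\mathbf a}=\begin{bmatrix}0&0\\ \Lambda\mathbb E_{\mathbf a}\varepsilon&\mathbf I-\mathbf M_{\mathbf a}\end{bmatrix},\qquad\eta=\big(0,\Lambda(\varepsilon-\mathbb E_{\mathbf a}\varepsilon)\big),\qquad\vartheta=(0,\mathbf C^{-\top}\theta).$$

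**Edge test.** Since $\mathbf H^\dagger=\mathbf G\mathbf C^{-1}$, the matrix tested for node $i$ is $h^*h^{*\top}-hh^\top$, where $h=\mathbf C^{-\top}k_i$ and $h^*=\mathbf C^{-\top}k_i^*$. These vectors are nonzero multiples of row $i$ of $\mathbf M_\emptyset$ and of $\mathbf M_{[n]}$, respectively.

At a root, both are supported on $\{i\}$. At any other node, they are linearly independent by Assumption 1, so row $j$ of the tested matrix vanishes exactly when $h[j]=h^*[j]=0$. The test therefore returns the smallest graph respected by every $\mathbf M_{\mathbf a}$. Its closure $\mathcal F$ lies in $\mathcal G_{\rm tc}$, which proves the soft case.

**Hard interventions.** Now $\mathbf M_\emptyset\mathbf M_{[n]}^{-1}=\Lambda(\mathbf I-\mathbf B)\Lambda^{-1}$. This matrix respects $\mathcal F$, so $\mathcal F=\mathcal G_{\rm tc}$.

The vector $(\mathbf CZ)[\mathsf{an}(i)]$ is an invertible linear image of $Z[\mathsf{an}(i)]$. The coordinate $(\mathbf CZ)[i]$ equals $\Lambda[i,i]Z[i]$ plus a linear function of $Z[\mathsf{an}(i)]$. Under $\{i\}$, the variable $Z[i]$ is independent of its ancestors, so the regression removes exactly that linear function.

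Hence the second pass replaces $\mathbf C$ by $\Lambda$. The preceding two steps now apply with $\mathbf M_{\mathbf a}=\Lambda(\mathbf I-\mathbf B_{\mathbf a})\Lambda^{-1}$, and the test returns $\mathcal G$. ∎

### A.2 Proof of Finite-sample Guarantees (Lemma 2)

The sample covariance $\Gamma_{\mathbf a}$ of $Z$ is a polynomial in the sample second moment of $Y$. Near the population value, $\Sigma_{\mathbf a,t}^\dagger=\mathbf G^{\dagger\top}\Gamma_{\mathbf a}^{-1}\mathbf G^\dagger$ is therefore a smooth function of that moment.

Apart from thresholding, Rule 1 uses only sums, products, and three further operations:

- a unit eigenvector of a simple eigenvalue, which is locally smooth once its sign is fixed [11];
- the pseudoinverse $\mathbf H^\top(\mathbf H\mathbf H^\top)^{-1}$ of a matrix of full row rank;
- the inverse of a positive definite matrix.

All are smooth at the population values. No tested population norm equals $\gamma$, so the graph is locally constant in each pass. Consequently, $\mathbf H_t\mathbf H^\dagger$ is a Lipschitz function of the sample moments on a ball around $(\mathbf S_{\mathbf a})_{\mathbf a\in\mathcal A_0}$, and it equals $\mathbf I$ at the center. Since $X_s=\mathbf H^\dagger\mathbf HX_s$, the claim follows with $\rho$ the radius of the ball and $c_{\rm rec}$ the Lipschitz constant.

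Finally, an isometric embedding of the observation space changes neither $\hat Y_s$ nor the graph. We may thus replace $\mathbf G$ by $(\mathbf G^\top\mathbf G)^{1/2}$, so the constants do not involve $d$. ∎

## B Proof of Regret Upper Bound (Theorem 1)

Throughout this appendix, $\mathcal P_i$, $f_t$, and $\zeta_t$ denote the deterministic values computed from $\hat{\mathcal G}$. Section B.2 shows that, with high probability, the algorithm uses these values.

### B.1 Bounded System

**Lemma 3.** *The norms $\|\vartheta\|$, $\|[\mathbf I-\mathbf A_{\mathbf a}]_i\|$, and $\|(\mathbf I-\mathbf A_{\mathbf a})^{-1}\|$ are at most $K=m/\sqrt\kappa$.*

*Proof:* First, $\kappa\|\vartheta\|^2\le\mathbb E_{\mathbf a}(\vartheta^\top Y)^2\le m^2$.

Next, put $\mathbf L=\mathbf I-\mathbf A_{\mathbf a}$. By (3), the matrix $\mathbf D=\mathbf L\mathbf S_{\mathbf a}\mathbf L^\top$ is diagonal, with entries $1$ and $\mathbb E_{\mathbf a}\eta[i]^2$. The noise $\eta[i]$ is independent of the parents of $i$, so $\mathbb E_{\mathbf a}\eta[i]^2\le\mathbb E_{\mathbf a}Y[i]^2\le m^2$. Since $\mathbf L$ has unit diagonal,

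$$\kappa\le\kappa\|[\mathbf L]_i\|^2\le\mathbf D[i,i]\le m^2 .$$

This bounds the rows. It also gives $\kappa\mathbf L^{-1}\mathbf L^{-\top}\preceq\mathbf L^{-1}\mathbf D\mathbf L^{-\top}=\mathbf S_{\mathbf a}\preceq m^2\mathbf I$. ∎

### B.2 Concentration Inequality

Let $\mathbb E_s$ denote expectation given the first $s-1$ rounds and $\mathbf a_s$. Consider adapted matrices $\mathbf Q_s$ with at most $n+1$ rows and columns. Suppose that $\mathbb E_s\exp(\lambda v^\top\mathbf Q_sw)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$ and all unit vectors $v,w$. Then, with probability at least $1-\delta'$,

$$\Big\|\sum_{s\le t}\mathbf Q_s\Big\|\le2\sigma\sqrt{2t\log(9^{2n+2}/\delta')} . \tag{5}$$

Indeed, Chernoff's method gives the tail bound $e^{-z^2/(2t\sigma^2)}$ for each fixed pair $v,w$. The norm is at most twice the maximum over a pair of $1/4$-nets, each of size at most $9^{n+1}$ [12, Sections 4.2 and 4.4].

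The vectors $\hat q_s$ depend on later data through $\mathbf H_t$, so we apply (5) to ideal versions of them. For each regression, let $x_s=Y_s[\mathcal P_i]$, and let $\eta_s$ be the round-$s$ value of $\eta[i]$, or of $\varepsilon_U$ for the utility. Set both to zero in inactive rounds. For fixed $t$, let $(q_s,\mathbf W_s)$ solve recursion (1) with $x_s$ in place of $\hat x_s$.

Given the past and $\mathbf a_s$, the noise $\eta_s$ is centered and independent of $q_s$. It is either bounded by $Km$ or $1$-sub-Gaussian. Moreover, $\|q_s\|\le\|x_s\|\le m$. Hence (5) applies, with $\sigma\lesssim1$, to $x_sx_s^\top-\mathbb E_sx_sx_s^\top$, to $q_s\eta_s$, and to $|\eta_s|-\mathbb E_s|\eta_s|$. Taking $\delta'=\delta_t/(11n)$ and using $n\le d$ gives

$$\Big\|\sum_{s\le t}\big(x_sx_s^\top-\mathbb E_sx_sx_s^\top\big)\Big\|\lesssim\sqrt{t\ell_t},\qquad\Big\|\sum_{s\le t}q_s\eta_s\Big\|\lesssim\sqrt{t\ell_t},\qquad\sum_{s\le t}|\eta_s|\lesssim t+\sqrt{t\ell_t}. \tag{6}$$

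The outcomes of successive plays of a fixed $\mathbf a\in\mathcal A_0$ may be drawn in advance as an i.i.d. sequence. Let $\hat{\mathbf S}_{\mathbf a,N}$ be the sample second moment of its first $N$ values of $Y$. Then (5), with $\delta'=\delta_N/(11n)$, gives

$$\|\hat{\mathbf S}_{\mathbf a,N}-\mathbf S_{\mathbf a}\|\lesssim\sqrt{\ell_N/N}. \tag{7}$$

Each value of the index $t$ or $N$ contributes at most $3(2n+1)+(n+1)\le11n$ inequalities, and $\sum_t\delta_t=\delta$. All of them therefore hold together with probability at least $1-\delta$. **We work on this event from now on.**

**Recovery error.** The ratio $\ell_N/N$ decreases in $N$, because $\ell_N=\ell_1+2\log N$ with $\ell_1\ge2$. It is thus at most $1/c_0$ for $N\ge T_0$. For large $c_0$, Lemma 2 and (7) give $\hat{\mathcal G}_t=\hat{\mathcal G}$ for every $t\ge(n+1)T_0$.

At a UCB time $t$, each element of $\mathcal A_0$ has been played between $f_t$ and $t$ times. Put $\omega_t=\sqrt{\ell_t/f_t}\le c_0^{-1/2}$. Lemma 2 and the inequality $f_t\le t$ give

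$$\max_{s\le t}\|\hat Y_s-Y_s\|\lesssim\omega_t,\qquad\sqrt{t\ell_t}\le t\omega_t=\zeta_t/c_1\le t. \tag{8}$$

In particular, $\zeta_t^2\ge c_1^2t$, and $\|\hat Y_s\|\le2m$ for large $c_0$. Any quantity that is $\lesssim t\omega_t$ is at most $\zeta_t$ once $c_1$ is large.

### B.3 Confidence Ellipsoids

**Lemma 4.** *Let $t$ be a UCB time, and consider a regression of node $i$ that has been active $N$ times. Its ellipsoid contains the true coefficient $\alpha$ and has diameter at most $8m\beta_{i,t}\zeta_t/(\kappa N)$.*

*Proof:* **Weights.** Let $\Delta_x=\max_{s\le t}\|\hat x_s-x_s\|$ and $\Delta_q=\max_{s\le t}\|\hat q_s-q_s\|$. All four vectors involved have norm at most $2m$. Since $\tilde{\mathbf V}_s,\mathbf W_s\succeq\mathbf I$,

$$\|\tilde{\mathbf V}_s^{-1}-\mathbf W_s^{-1}\|\le\|\tilde{\mathbf V}_s-\mathbf W_s\|\le4mt\Delta_q/\zeta_t^2\le4m\Delta_q/c_1^2 .$$

The two arguments of $\phi$ in (1) therefore differ by at most $4m\Delta_x+16m^3\Delta_q/c_1^2$. The function $\phi$ is $\frac12$-Lipschitz and at most $1$, so

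$$\Delta_q\le\Delta_x+m\big(4m\Delta_x+16m^3\Delta_q/c_1^2\big).$$

For $c_1^2\ge32m^4$, this yields $\Delta_q\le10m^2\Delta_x\lesssim\omega_t$. For such $c_1$ we also have $\tilde{\mathbf V}_t\preceq(1+4m^2/c_1^2)\mathbf I\preceq4\mathbf I$.

**Coverage.** Let $r_s=\hat y_s-\alpha^\top\hat x_s$. In an active round, $r_s-\eta_s$ equals $[\mathbf I-\mathbf A_{\mathbf a_s}]_i(\hat Y_s-Y_s)$ for a latent node and $\vartheta^\top(Y_s-\hat Y_s)$ for the utility. Thus $|r_s-\eta_s|\lesssim\omega_t$ by Lemma 3. Write

$$\sum_{s\le t}\hat q_sr_s=\sum_{s\le t}q_s\eta_s+\sum_{s\le t}(\hat q_s-q_s)\eta_s+\sum_{s\le t}\hat q_s(r_s-\eta_s).$$

By (6) and (8), each sum on the right has norm $\lesssim t\omega_t$. For large $c_1$, the left side therefore has norm at most $\zeta_t$. By (2) and $\tilde{\mathbf V}_t\succeq\mathbf I$,

$$\|\mathbf V(\hat\alpha-\alpha)\|_{\tilde{\mathbf V}_t^{-1}}\le\Big\|\frac1{\zeta_t}\sum_{s\le t}\hat q_sr_s-\alpha\Big\|\le1+\|\alpha\|\le\beta_{i,t}.$$

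**Diameter.** In an active round, $\mathbb E_sx_sx_s^\top$ is a principal submatrix of $\mathbf S_{\mathbf a_s}$ and is thus at least $\kappa\mathbf I$. By (6) and (8), the distance between $\sum_s\hat x_s\hat x_s^\top$ and $\sum_s\mathbb E_sx_sx_s^\top$ is $\lesssim t\omega_t$, hence at most $\zeta_t$. Every factor $\phi$ in (1) is at least $1/(2m)$. It follows that

$$\mathbf V\succeq\mathbf I+\frac{\kappa N-\zeta_t}{2m\zeta_t}\,\mathbf I\succeq\frac{\kappa N}{2m\zeta_t}\,\mathbf I .$$

Since $\tilde{\mathbf V}_t\preceq4\mathbf I$, every $\xi\in\mathcal C$ satisfies $\|\mathbf V(\xi-\hat\alpha)\|\le2\beta_{i,t}$. The diameter bound follows. ∎

### B.4 Cumulative Regret

**One UCB round.** This step is a linear-algebraic form of the simulation lemma [13]. Let $t$ be a UCB time, and put $\mathbf a=\mathbf a_{t+1}$ and $\mathbf A=\mathbf A_{\mathbf a}$. Let $(\tilde{\mathbf A},\tilde\vartheta)$ attain $\mathrm{UCB}_{\mathbf a,t}$, and define

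$$w_t=\sum_{i=1}^{n+1}\operatorname{diam}\mathcal C_{i,\mathbf a,t}.$$

By Lemma 4, both $\|\tilde{\mathbf A}-\mathbf A\|$ and $\|\tilde\vartheta-\vartheta\|$ are at most $w_t$. By (3), every intervention $\mathbf b$ has mean $\mu_{\mathbf b}=\vartheta^\top(\mathbf I-\mathbf A_{\mathbf b})^{-1}e_0$, so Lemma 4 also gives $\mu_{\mathbf b}\le\mathrm{UCB}_{\mathbf b,t}\le\mathrm{UCB}_{\mathbf a,t}$. The regret of round $t+1$ is therefore at most

$$\mathrm{UCB}_{\mathbf a,t}-\mu_{\mathbf a}=\Big[(\tilde\vartheta-\vartheta)^\top+\vartheta^\top(\mathbf I-\mathbf A)^{-1}(\tilde{\mathbf A}-\mathbf A)\Big](\mathbf I-\tilde{\mathbf A})^{-1}e_0 .$$

If $w_t\le1/(2K)$, Lemma 3 and the Neumann series give $\|(\mathbf I-\tilde{\mathbf A})^{-1}\|\le2K$, and the regret is at most $2K(1+K^2)w_t$. Otherwise, the regret is at most $2m\le4mKw_t$. In both cases it is $\lesssim w_t$.

**Summation.** Whenever a regression contributes to $w_t$, it is active in round $t+1$, so its count $N\ge1$ increases. Its factors $1/N$ in Lemma 4 thus sum to at most $1+\log T$. Each node has at most two regressions.

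All remaining rounds are forced. Since $f_t$ is nondecreasing, there are at most $(n+1)(T_0+f_T+1)$ of them, and each costs at most $2m$. Therefore

$$\mathcal R_T\lesssim\min\{T,\ n(T_0+f_T)\}+(1+\log T)\,\max_{t\le T}\zeta_t\,\sum_{i=1}^{n+1}\max_{t\le T}\beta_{i,t}. \tag{9}$$

**Substituting the parameters.** Put $\hat u=u(\hat{\mathcal G})$. Adding edges cannot decrease $u(\cdot)$, so $1\le\hat u\le u$ by Lemma 1. In both variants, $\sqrt{|\mathcal P_i|}\le u_i$ for $i\in[n]$, with $u_i$ computed on $\hat{\mathcal G}$. Also $|\mathcal P_{n+1}|\le2n$. Hence (4) gives

$$\sum_{i=1}^{n+1}\max_{t\le T}\beta_{i,t}=\tilde{\mathcal O}(\hat u),\qquad\max_{t\le T}\zeta_t=\tilde{\mathcal O}\big(d^{\frac13}n^{\frac13}\hat u^{-\frac13}T^{\frac23}\big),\qquad n(T_0+f_T)=\tilde{\mathcal O}\big(d^{\frac13}n^{\frac13}\hat u^{\frac23}T^{\frac23}+nd\big).$$

Finally, $\min\{T,nd\}\le(nd)^{1/3}T^{2/3}$. Both terms of (9) are therefore $\tilde{\mathcal O}(d^{1/3}n^{1/3}u^{2/3}T^{2/3})$, which proves Theorem 1. ∎
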